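# Joint Missed Detections and Rate-Sharing for Testing Against Independence over a Common Link

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sensor broadcasts over one rate-limited link to $K$ decision centers, which test against independence and whose own observations are mutually dependent. An alert is lost only if every center misses it. We find the optimal exponent of this event in single-letter form for every $K$ and every finite-alphabet source. The result holds under expected and maximum rate constraints, whenever the type-I error thresholds sum to less than one. For two centers whose joint pmf is also positive, we find the whole region of individual and joint exponents. For nondegenerate scalar Gaussian observations and vanishing type-I errors, we find the region of all $2^K-1$ exponents. Finally, for three centers and finite alphabets, we show that the whole region determines the exponent of the general Ahlswede–Csiszár problem with any positive alternative.

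**Index Terms**—Distributed hypothesis testing, decision centers, joint error exponents, expected rate constraints, couplings.

## I. Introduction

We consider a network in which one sensor serves several decision centers that watch for the same alert. In the normal situation, the sensor's observation is correlated with those of the centers. In the alert situation it is independent of them, while the centers' observations keep their joint law. False alarms (type-I errors) must stay below given thresholds, and missed alerts (type-II errors) should be exponentially rare.

Ahlswede and Csiszár [1] solved this problem for one center, and Wigger and Timo [2] for two. Salehkalaibar and Wigger [3] introduced expected-rate constraints. Hamad, Sarkiss and Wigger [4] found the two-center exponents region under such constraints; see [5] for multi-hop networks. Their scheme shares the rate among three variants of a basic code, and two variants are enough if there is only a common link.

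The regions in [2], [4] describe each center's misses separately and do not depend on how the centers' observations are coupled. The network as a whole, however, fails when *nobody* raises the alarm. For two centers with *independent* observations, Escamilla, Wigger and Zaidi [6, Theorem 7] showed that the individual exponents add up. For dependent observations, the relevant $n$-letter quantity is a minimum divergence over couplings, and the usual mutual-information converse is no longer tight.

In this paper we assign an exponent $\theta_S$ to the event that all centers in a set $S$ miss. For the network with a common link, we obtain four results.

1. For any $K$, any finite-alphabet source, and thresholds summing to less than one, we determine the best exponent of a miss by all centers. Quantization without binning is optimal.
2. For two centers whose joint pmf is also positive, we determine the region of $(\theta_1,\theta_2,\theta_{12})$. Three variants can now be necessary on the common link.
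3. For nondegenerate scalar Gaussian observations and vanishing type-I errors, we determine the whole region for every $K$.
4. For three centers and finite alphabets, we embed the general problem of [1], with a positive alternative, in the region. No single-letter solution of that problem is known.

Individual links are not treated here.

The basic code is Han's [7], and the multiplexing follows [3], [4]. The main contribution lies in the converses. These replace the true observations by others with the same marginals, as in Sato [8] and Shalaby and Papamarcou [9]. The closest technique is that of Wu and Watanabe [10], who build such a coupling letter by letter for a single center. Our Lemma 2 adapts their method to two centers.

For general $K$ we use a different construction, whose auxiliary variable contains the artificial observations already drawn. It creates the same correction term in the rate and in the exponent, by a pointwise form of the Csiszár sum identity [11]. That term can be discarded because one bit of rate buys at most one bit of exponent.

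*Notation:* Logarithms are to base 2, $[K]=\{1,\dots,K\}$, and $\mathrm{len}(\mathsf M)$ is the length of the bit-string $\mathsf M$. We write $X_s^t=(X_s,\dots,X_t)$. The sequence at center $i$ is $Y_i^n=(Y_{i,1},\dots,Y_{i,n})$, and $\mathbf Y_t$ is the vector of all centers' symbols at time $t$. Sets in subscripts are written without braces.

## II. System Model

The sensor observes $X^n$ and center $i\in[K]$ observes $Y_i^n$, where

$$
\begin{aligned}
&\text{under }\mathcal H=0:\quad (X^n,\mathbf Y^n)\sim\text{i.i.d. }P_X\cdot P_{\mathbf Y|X},\\
&\text{under }\mathcal H=1:\quad (X^n,\mathbf Y^n)\sim\text{i.i.d. }P_X\cdot Q .
\end{aligned}
$$

As in [4], $Q=P_{\mathbf Y}$ is the law of the centers' observations under $\mathcal H=0$. Let $Q_S$ be its marginal on $S$, and let $W_i=P_{Y_i|X}$. Except in Theorem 3, the alphabets are finite, $|\mathcal X|\ge2$, and $P_X$ is positive.

The sensor sends $\mathsf M=\phi^{(n)}(X^n)\in\{0,1\}^\star$ to all centers. For a given $R>0$, it obeys the *expected*-rate constraint

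$$
\mathbb E[\mathrm{len}(\mathsf M)]\le nR. \tag{1}
$$

Center $i$ *accepts*, meaning that it declares $\mathcal H=0$, if $Y_i^n$ lies in a set $\mathcal A_i(\mathsf M)$. For $i\in[K]$ and nonempty $S\subseteq[K]$, let

$$
\begin{aligned}
\alpha_{i,n}&=\Pr[\text{center }i\text{ does not accept}\mid\mathcal H=0],\\
\beta_{S,n}&=\Pr[\text{all centers in }S\text{ accept}\mid\mathcal H=1].
\end{aligned}
$$

**Definition 1.** Given $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_K)$, a nonnegative tuple $(\theta_S)_S$ is *$\boldsymbol\epsilon$-achievable* if some sequence of codes satisfies (1) and, for all $i$ and $S$,

$$
\limsup_{n\to\infty}\alpha_{i,n}\le\epsilon_i,\qquad
\liminf_{n\to\infty}\frac1n\log\frac1{\beta_{S,n}}\ge\theta_S .
$$

**Definition 2.** The region $\mathcal E^*(R,\boldsymbol\epsilon)$ is the closure of the set of these tuples. The region $\mathcal E^*_{\rm fix}(R,\boldsymbol\epsilon)$ is defined in the same way under the *maximum*-rate constraint $\mathrm{len}(\mathsf M)\le nR$.

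## III. Main Results

Throughout, $U$ is a finite-valued auxiliary variable with $U\to X\to\mathbf Y$.

**Definition 3.** For a pmf $\mu$ on $\mathcal X$, let $\mu W_i$ be the output pmf of $W_i$, and set

$$
F_S(\mu)=\min\big\{D(\pi\|Q_S):\ \pi\text{ has }i\text{-th marginal }\mu W_i\text{ for all }i\in S\big\}.
$$

Further, define

$$
J_S(U)=\sum_uP_U(u)F_S(P_{X|U=u}),\qquad
\eta_S(R)=\max_{U:\ I(U;X)\le R}J_S(U).
$$

For a single center, $J_i(U)=I(U;Y_i)$. We use three elementary properties.

- **(P1)** The true output pmf is feasible in $F_S(\mu)$, so $F_S(\mu)\le D(\mu\|P_X)$ by data processing. Hence $0\le J_S(U)\le I(U;X)$.
- **(P2)** $F_S$ is convex and lower semicontinuous on a simplex, hence continuous [12, Theorem 10.2]. By the support lemma [11, Appendix C], the vectors $(I(U;X),(J_S(U))_S)$ form a compact convex set, and $|\mathcal U|\le|\mathcal X|+1$ suffices for $\eta_S$. Thus $\eta_S$ is concave, nondecreasing and continuous, with $0\le\eta_S(R)\le R$.
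- **(P3)** Erasing $U$ independently with probability $\kappa$ multiplies $I(U;X)$ and every $J_S(U)$ by $1-\kappa$.

### A. A Miss by All Centers

**Theorem 1.** *Let $K\ge1$, let the source have finite alphabets, and let $\epsilon:=\epsilon_1+\dots+\epsilon_K<1$. The largest value of $\theta_{[K]}$ in $\mathcal E^*(R,\boldsymbol\epsilon)$ is*

$$
\eta_{[K]}\!\left(\frac{R}{1-\epsilon}\right),
$$

*and its largest value in $\mathcal E^*_{\rm fix}(R,\boldsymbol\epsilon)$ is $\eta_{[K]}(R)$.*

*Proof:* See Appendix A for achievability and Section IV for the converse. ∎

No positivity or Markov condition on $P_{\mathbf Y|X}$ is needed. The thresholds add up because one alarm is enough: the sensor can save its description whenever a single designated center raises the alarm. This sacrifices individual exponents, a tradeoff that the next subsection quantifies for two centers.

### B. The Whole Region for Two Centers

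**Theorem 2.** *Let $K=2$, let $Q$ be positive, and let $\epsilon_1+\epsilon_2<1$. Then $\mathcal E^*(R,\boldsymbol\epsilon)$ consists of the nonnegative triples with*

$$
\theta_{12}\le J_{12}(U^{(0)}),\qquad
\theta_i\le\min\{I(U^{(0)};Y_i),\,I(U^{(i)};Y_i)\},\quad i\in\{1,2\},
$$

*for some auxiliaries $U^{(0)},U^{(1)},U^{(2)}$ and numbers $\sigma_0,\sigma_1,\sigma_2\ge0$ such that*

$$
\sum_{j=0}^2\sigma_jI(U^{(j)};X)\le R,\qquad
\sum_{j=0}^2\sigma_j\le1,\qquad
\sigma_0+\sigma_i\ge1-\epsilon_i,\quad i\in\{1,2\}. \tag{2}
$$

*The region $\mathcal E^*_{\rm fix}(R,\boldsymbol\epsilon)$ is obtained by setting $\sigma_0=1$.*

*Proof:* See Appendix A for achievability and Appendix C for the converse. ∎

The best rate-sharing can be written down. For a given triple, let

$$
\begin{aligned}
r_0&=\min\{I(U;X):J_S(U)\ge\theta_S\text{ for all three }S\},\\
r_i&=\min\{I(U;X):I(U;Y_i)\ge\theta_i\},\qquad i\in\{1,2\},
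\end{aligned}\tag{3}
$$

where $\min\emptyset=\infty$.

**Corollary 1.** *Under the assumptions of Theorem 2, a triple lies in $\mathcal E^*(R,\boldsymbol\epsilon)$ if and only if $r_0<\infty$ and*

$$
R\ge(1-\epsilon_1)r_1+(1-\epsilon_2)r_2+\sigma_0^*\,(r_0-r_1-r_2),
$$

*where $\sigma_0^*=1-\max\{\epsilon_1,\epsilon_2\}$ if $r_0\le r_1+r_2$, and $\sigma_0^*=1-\epsilon_1-\epsilon_2$ otherwise.*

*Proof:* See Appendix D. ∎

The first case has the two-variant structure of [4, Corollary 1], in which the false alarms overlap as much as possible. In the second case they are disjoint, and all three variants are used if $\epsilon_1,\epsilon_2>0$. Since $r_0\ge\theta_{12}$, the second case occurs whenever $\theta_{12}>0$ and $\theta_1,\theta_2$ are small enough.

**Example 1.** Let $X$ be a uniform bit and $Y_i=X\oplus Z_i$. Independently of $X$, let $(Z_1,Z_2)$ equal $(0,0)$ with probability $\rho\in(0,1)$, and $(0,1)$ or $(1,0)$ with probability $(1-\rho)/2$ each. The strong data processing inequality for the binary symmetric channel gives $\eta_i(R)\le\rho^2R$.

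Given $X=x$, every feasible $\pi$ has $\pi(x,x)\ge\rho$, whereas $Q(x,x)=\rho/2$. Hence

$$
J_{12}(X)\ge D\big(\mathrm{Bern}(\rho)\,\|\,\mathrm{Bern}(\rho/2)\big)\ge\rho\big(1-\tfrac12\log e\big)>\rho/4 .
$$

By (P3), $\eta_{12}(R)\ge\rho R/4$ for $R\le1$. As $\rho\to0$, the joint exponent therefore exceeds the sum of the best individual exponents by an unbounded factor, although the centers never communicate.

### C. The Whole Region for Gaussian Sources

Let $X\sim\mathcal N(0,1)$. Under $\mathcal H=0$, let $\mathbf Y=gX+\mathbf Z$, where $g\in\mathbb R^K$ and $\mathbf Z\sim\mathcal N(0,N)$ is independent of $X$, with $N\succ0$. Thus $Q=\mathcal N(0,\Sigma)$ with $\Sigma=N+gg^{\mathsf T}$. For $s\in(0,1)$, let

$$
G_S(s)=\min_\Lambda\left\{\frac12\log\frac{\det\Sigma_S}{\det\Lambda}
+\frac{\log e}{2}\Big(\operatorname{tr}\big[\Sigma_S^{-1}\big(\Lambda+(1-s)g_Sg_S^{\mathsf T}\big)\big]-|S|\Big)\right\}. \tag{4}
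$$

The minimum is over matrices $\Lambda\succ0$ indexed by $S$ with $\Lambda_{ii}=N_{ii}+sg_i^2$. This is a convex program.

**Theorem 3.** *For this Gaussian source and every $K$,*

$$
\mathcal E^*(R,\mathbf 0)=\mathcal E^*_{\rm fix}(R,\mathbf 0)=\big\{(\theta_S)_S:\ 0\le\theta_S\le G_S(2^{-2R})\text{ for all }S\big\}.
$$

*Proof:* See Appendix E. ∎

So, with vanishing type-I errors at all centers, one scheme is optimal for every monotone voting rule. For instance, if an alert requires $k$ alarms, the best exponent is the minimum of $G_S(2^{-2R})$ over $|S|=K-k+1$.

### D. Three Centers and General Hypotheses

Let $P_{AB}$ and $Q_{AB}$ be arbitrary pmfs on a finite product set, with $Q_{AB}$ positive. A detector observes $B^n$ and a rate-$r$ description of $A^n$, and tests $P_{AB}$ against $Q_{AB}$. Let $\Theta(r)$ be its optimal type-II exponent under vanishing type-I error. Finding $\Theta$ is the general problem of [1].

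Put $\delta=\min_{a,b}Q_{AB}(a,b)$ and define $(T,A,B)$ as follows.

- With probability $\delta$, let $T=*$ and draw $(A,B)\sim P_{AB}$.
- With probability $Q_{AB}(a,b)-\delta P_{AB}(a,b)$, let $T=(A,B)=(a,b)$.

Consider testing against independence with

$$
X=(T,A),\qquad Y_1=A,\qquad Y_2=B,\qquad Y_3=T,
$$

and let $c=-\sum_{a,b}\Pr[T=(a,b)]\log Q_{AB}(a,b)$.

**Theorem 4.** *Let $0<r<H(P_A)$ and $R=H(T)+\delta r$. Among the tuples in $\mathcal E^*_{\rm fix}(R,\mathbf 0)$ with $\theta_3=H(T)$, the largest value of $\theta_{12}$ is*

$$
c+\delta\big(r+\Theta(r)\big).
$$

*Moreover, for some $P_{AB},Q_{AB}$ and $r$, no $U$ with $I(U;X)\le R$ attains these values of $(\theta_3,\theta_{12})$ through the bounds $\theta_S\le J_S(U)$.*

*Proof:* See Appendix F. ∎

Thus the formula of Theorem 2 does not extend to all three-center sources, and any formula that did cover them would also give $\Theta$.

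## IV. Converse Proof to Theorem 1

In this section and Appendix B we drop the subscript $[K]$. Fix a sequence of codes that meets the rate and type-I constraints. The proof rests on the following lemma.

**Lemma 1.** *For each $n$ there is a sequence $\mathbf V^n$, jointly distributed with $(X^n,\mathsf M)$, with the following properties.*

*(a) For each $i$, the pair $(\mathsf M,V_i^n)$ has the law of $(\mathsf M,Y_i^n)$ under $\mathcal H=0$.*

*(b) Let $L=\log\dfrac{P_{\mathbf V^n|\mathsf M}(\mathbf V^n|\mathsf M)}{Q^n(\mathbf V^n)}$. For all $r,\gamma>0$,*

$$
\Pr\big[\mathrm{len}(\mathsf M)\le nr,\ L>n(\eta(r)+\gamma)\big]\to0 .
$$

*Proof:* See Appendix B. ∎

Let $\mathcal G$ be the event that $V_i^n\in\mathcal A_i(\mathsf M)$ for all $i$. By (a) and the union bound, $\Pr[\mathcal G]\ge1-\epsilon-o(1)$.

Take $r>R/(1-\epsilon)$. Markov's inequality gives $\Pr[\mathrm{len}(\mathsf M)>nr]\le R/r<1-\epsilon$. Under $\mathcal H=1$, the pair $(\mathsf M,\mathbf Y^n)$ has law $P_{\mathsf M}Q^n$. Therefore, by (b),

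$$
\beta_n\ \ge\ \mathbb E\big[\mathbf 1_{\mathcal G}\,2^{-L}\big]\ \ge\ 2^{-n(\eta(r)+\gamma)}\Big(1-\epsilon-\frac Rr-o(1)\Big).
$$

Hence $\theta\le\eta(r)+\gamma$. Letting $\gamma\downarrow0$ and $r\downarrow R/(1-\epsilon)$ proves the first converse.

Under the maximum-rate constraint, take $r=R$. The term $R/r$ is then absent, and we obtain $\theta\le\eta(R)$. ∎

## Appendix A: Achievability Proof for Theorems 1 and 2

### A. The Scheme

Fix a small $\tau>0$. The *basic code* for an auxiliary $U$ uses a codebook of rate $I(U;X)+\tau$. By the covering lemma [11], we can choose the codebook and a codeword $u^n(X^n)$ such that the joint type of $(u^n,X^n)$ tends to $P_{UX}$ in probability. The sensor sends the codeword's index. Center $i$ accepts if the joint type of $(u^n,Y_i^n)$ is within $\tau$ of $P_{UY_i}$.

Now take finitely many *modes* $j$, each with a probability $\sigma_j$, an auxiliary $U^{(j)}$, and a set $\mathcal I_j$ of active centers. Partition $\mathcal X^n$ into sets whose probabilities tend to the $\sigma_j$. This is possible because the largest atom of $P_X^n$ tends to zero.

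If $X^n$ lies in the $j$-th set, the sensor announces $j$ and uses the basic code for $U^{(j)}$. Centers outside $\mathcal I_j$ then raise the alarm.

### B. Analysis

In the basic code, the type-I errors vanish by the law of large numbers. Under $\mathcal H=1$ and for any fixed $u^n$, the probability that $(u^n,\mathbf Y_S^n)$ has joint type $\tilde P$ is at most $2^{-nD(\tilde P\|\tilde P_UQ_S)}$. There are polynomially many types. By compactness and lower semicontinuity, the exponent for $S$ is therefore at least $J_S(U)$ in the limit $\tau\downarrow0$.

In that limit, the multiplexed code has the following performance:

- its expected rate is $\sum_j\sigma_jI(U^{(j)};X)$;
- the type-I error of center $i$ tends to $\sum_{j:\,i\notin\mathcal I_j}\sigma_j$;
- its exponent for $S$ is at least $\min_{j:\,S\subseteq\mathcal I_j}J_S(U^{(j)})$.

By (P3), we can make the rate inequality strict at an arbitrarily small loss in the exponents. So (1) holds for large $n$.

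For Theorem 1, use one mode of probability $1-\epsilon$ with all centers active and an auxiliary attaining $\eta_{[K]}(R/(1-\epsilon))$. For each $i$, add a mode of probability $\epsilon_i$ with a constant auxiliary and active set $[K]\setminus\{i\}$.

For Theorem 2, use $\mathcal I_0=\{1,2\}$, $\mathcal I_1=\{1\}$ and $\mathcal I_2=\{2\}$. Give the remaining probability to a mode with a constant auxiliary and no active center.

Under the maximum-rate constraint, use the basic code alone. ∎

## Appendix B: Proof of Lemma 1

*Construction.* Start from $X^n\sim P_X^n$ and $\mathsf M=\phi^{(n)}(X^n)$. For $t=1,\dots,n$ in turn, set

$$
U_t=(\mathsf M,\mathbf V^{t-1},X_{t+1}^n),\qquad \mu_t=P_{X_t|U_t}(\cdot\,|U_t).
$$

Let $\pi_t$ be the minimizer in $F(\mu_t)$. Draw $\mathbf V_t\sim\pi_t$ with fresh randomness.

*Proof of (a).* We show by induction on $t$ that

$$
(\mathsf M,V_i^t,X_{t+1}^n)\ \text{ has the law of }\ (\mathsf M,Y_i^t,X_{t+1}^n)\text{ under }\mathcal H=0. \tag{5}
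$$

This is trivial for $t=0$. For the inductive step, let $Y'$ be a fresh output of $W_i$ with input $X_t$. Given $U_t$, both $V_{i,t}$ and $Y'$ have law $\mu_tW_i$.

Hence $(\mathsf M,V_i^t,X_{t+1}^n)$ has the law of $(\mathsf M,V_i^{t-1},Y',X_{t+1}^n)$. The latter tuple arises from $(\mathsf M,V_i^{t-1},X_t^n)$ by passing $X_t$ through $W_i$. So (5) for $t-1$ implies (5) for $t$. The case $t=n$ is (a).

*Two factorizations.* Since $U_{t+1}$ is a function of $(U_t,\mathbf V_t)$, the whole block $\mathbf V_t^n$ is generated from $U_t$ and fresh randomness. Consequently, $X_t$ has conditional law $\mu_t$ given $(\mathsf M,\mathbf V^n,X_{t+1}^n)$. By construction, $\mathbf V_t$ has conditional law $\pi_t$ given $(\mathsf M,X^n,\mathbf V^{t-1})$. Thus

$$
P(\mathbf V^n|\mathsf M,X^n)=\prod_t\pi_t(\mathbf V_t),\qquad
P(X^n|\mathsf M,\mathbf V^n)=\prod_t\mu_t(X_t). \tag{6}
$$

Define

$$
a_t=\log\frac{\pi_t(\mathbf V_t)}{Q(\mathbf V_t)},\qquad
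b_t=\log\frac{\mu_t(X_t)}{P_X(X_t)},\qquad
\imath=\log\frac1{P_{\mathsf M}(\mathsf M)},
$$

$$
\Delta=\log\frac{P(\mathbf V^n|\mathsf M,X^n)}{P(\mathbf V^n|\mathsf M)}
=\log\frac{P(X^n|\mathsf M,\mathbf V^n)}{P(X^n|\mathsf M)} .
$$

Using (6) and $P(X^n|\mathsf M)=P_X^n(X^n)/P_{\mathsf M}(\mathsf M)$, we obtain

$$
L=\sum_ta_t-\Delta,\qquad \imath=\sum_tb_t-\Delta. \tag{7}
$$

*A supporting function.* Let $\lambda$ be a supergradient of $\eta$ at $r$. By (P2),

$$
0\le\lambda\le\eta(r)/r\le1 .
$$

Every $U$ satisfies $J(U)-\lambda I(U;X)\le\eta(r)-\lambda r$. In other words, the upper concave envelope of $\mu\mapsto F(\mu)-\lambda D(\mu\|P_X)$ is at most $\eta(r)-\lambda r$ at $\mu=P_X$.

Since $P_X$ is in the interior of the simplex, the envelope has a supporting hyperplane there. Writing $\mu(\psi)=\sum_x\mu(x)\psi(x)$, we get a function $\psi:\mathcal X\to\mathbb R$, independent of $n$, with

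$$
F(\mu)\le\lambda D(\mu\|P_X)+\mu(\psi)\ \text{ for all }\mu,\qquad P_X(\psi)\le\eta(r)-\lambda r. \tag{8}
$$

*Proof of (b).* Put

$$
\xi_t=a_t-F(\mu_t),\qquad
\zeta_t=\lambda D(\mu_t\|P_X)+\mu_t(\psi)-\lambda b_t-\psi(X_t).
$$

By (7), $L-\lambda\imath=\sum_t(a_t-\lambda b_t)-(1-\lambda)\Delta$. Applying (8) to each $\mu_t$ gives

$$
L\le\lambda\imath+\sum_t\psi(X_t)+\sum_t\xi_t+\sum_t\zeta_t-(1-\lambda)\Delta. \tag{9}
$$

We bound the terms separately.

- The $\xi_t$ are martingale differences, because $\mathbb E[\xi_t|\mathsf M,X^n,\mathbf V^{t-1}]=0$. The $\zeta_t$ are martingale differences in reverse time, because $\mathbb E[\zeta_t|\mathsf M,\mathbf V^n,X_{t+1}^n]=0$. All second moments are uniformly bounded, since the alphabets are finite, $\pi_t\ll Q$, and $p\log^2p$ is bounded on $[0,1]$. So both sums have mean zero and variance $O(n)$.
- The average $\frac1n\sum_t\psi(X_t)$ tends to $P_X(\psi)$ in probability.
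- Since $\mathbb E[2^{-\Delta}]\le1$, we have $\Pr[\Delta<-\sqrt n]\le2^{-\sqrt n}$.
- Fewer than $2^{nr+1}$ strings have length at most $nr$. Hence $\Pr[\mathrm{len}(\mathsf M)\le nr,\ \imath>nr+\sqrt n]\le2^{1-\sqrt n}$.

Recall that $0\le\lambda\le1$. Outside an event of vanishing probability, $\mathrm{len}(\mathsf M)\le nr$ and (9) therefore imply

$$
L\le n\big(\lambda r+P_X(\psi)+\gamma\big)\le n(\eta(r)+\gamma).\qquad∎
$$

## Appendix C: Converse Proof to Theorem 2

From here on we use a standard consequence of data processing. If an event has probability $p$ under $P'$ and $q$ under $Q'$, then

$$
D(P'\|Q')\ge p\log(1/q)-1. \tag{10}
$$

**Lemma 2.** *Let $K=2$, let $(\mathsf M,X^n)$ have any finitely supported pmf, and let $\mathbf Y^n$ be the output of the memoryless channel $P_{\mathbf Y|X}$. Put $U_t=(\mathsf M,Y_1^{t-1},Y_{2,t+1}^n)$ and $\mu_t=P_{X_t|U_t}(\cdot\,|U_t)$. There are a number $\Delta\in[0,n\log|\mathcal Y_1|]$ and a sequence $\mathbf V^n$ such that each $(\mathsf M,V_i^n)$ has the law of $(\mathsf M,Y_i^n)$, and*

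$$
D(P_{\mathsf MX^n}\|P_{\mathsf M}P_X^n)\ \ge\ \sum_t\mathbb E[D(\mu_t\|P_X)]-\Delta, \tag{11}
$$

$$
D(P_{\mathsf M\mathbf V_S^n}\|P_{\mathsf M}Q_S^n)\ =\ \sum_t\mathbb E[F_S(\mu_t)]-\Delta\quad\text{for all three }S. \tag{12}
$$

*Proof:* Let $\Delta=\sum_tI(Y_{1,t};Y_{2,t+1}^n|\mathsf M,Y_1^{t-1})$. By the Csiszár sum identity, $\Delta$ also equals $\sum_tI(Y_{2,t};Y_1^{t-1}|\mathsf M,Y_{2,t+1}^n)$. The chain rule then gives

$$
H(Y_i^n|\mathsf M)=\sum_tH(Y_{i,t}|U_t)+\Delta,\qquad i\in\{1,2\}. \tag{13}
$$

Since the channel is memoryless, (13) yields

$$
\sum_tI(X_t;Y_{1,t}|U_t)=I(X^n;Y_1^n|\mathsf M)-\Delta .
$$

Memorylessness also gives

$$
H(X_t|U_t,Y_{1,t})\ge H(X_t|\mathsf M,Y_1^t,X_{t+1}^n)\ge H(X_t|\mathsf M,Y_1^n,X_{t+1}^n),
$$

and the right side sums to $H(X^n|\mathsf M,Y_1^n)$. Adding the two relations, we get $\sum_tH(X_t|U_t)\ge H(X^n|\mathsf M)-\Delta$. This is (11), because the terms $\mathbb E[\log P_X(X_t)]$ are the same on both sides.

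To build $\mathbf V^n$, start from $(\mathsf M,V_2^n)=(\mathsf M,Y_2^n)$. Let $\pi_{t,u}$ be the minimizer in $F_{12}(P_{X_t|U_t=u})$. For $t=1,\dots,n$, set $\hat U_t=(\mathsf M,V_1^{t-1},V_{2,t+1}^n)$ and draw $V_{1,t}$ from $\pi_{t,\hat U_t}(\cdot\,|V_{2,t})$ with fresh randomness.

Suppose that $(\hat U_t,V_{2,t})$ has the law of $(U_t,Y_{2,t})$, as it does for $t=1$. Then, given $\hat U_t=u$, the pair $\mathbf V_t$ has law $\pi_{t,u}$. Hence $(\hat U_t,V_{1,t})$ has the law of $(U_t,Y_{1,t})$. For $t<n$ this is the supposition for $t+1$. For $t=n$ it gives the required law of $(\mathsf M,V_1^n)$.

Finally, by the construction and (13),

$$
H(\mathbf V^n|\mathsf M)=H(Y_2^n|\mathsf M)+\sum_tH(V_{1,t}|\hat U_t,V_{2,t})=\sum_tH(\mathbf V_t|\hat U_t)+\Delta .
$$

This proves (12) for $S=\{1,2\}$, and (13) proves it for the singletons. ∎

Now fix codes achieving $(\theta_1,\theta_2,\theta_{12})$. Let $\mathcal I_0=\{1,2\}$, $\mathcal I_1=\{1\}$ and $\mathcal I_2=\{2\}$.

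**Lemma 3.** *If $r<r_j$, with $r_j$ as in (3), then*

$$
\Pr[\mathrm{len}(\mathsf M)\le nr,\ \text{all centers in }\mathcal I_j\text{ accept}\mid\mathcal H=0]\to0 .
$$

*Proof:* Suppose that this probability is at least $3\omega>0$ along a subsequence. As in [4], we first change the measure. Let $\mathcal D$ be the set of $x^n$ such that:

- the type of $x^n$ is within $n^{-1/3}$ of $P_X$;
- $\mathrm{len}(\phi^{(n)}(x^n))\le nr$;
- $W_i^n(\mathcal A_i(\phi^{(n)}(x^n))|x^n)\ge\omega$ for all $i\in\mathcal I_j$.

Then $P_X^n(\mathcal D)\ge\omega$ for large $n$.

Let $\hat{\mathcal A}_i(\mathsf m)$ be the Hamming neighborhood of $\mathcal A_i(\mathsf m)$ of radius $\ell=\lceil n^{2/3}\rceil$. The blowing-up lemma [13] states that if a product measure gives a set probability at least $\omega$, it gives this neighborhood probability $1-o(1)$, uniformly in the measure and the set. Moreover, every point of $\prod_{i\in S}\hat{\mathcal A}_i(\mathsf m)$ differs in at most $2\ell$ positions from a point of $\prod_{i\in S}\mathcal A_i(\mathsf m)$. Since $Q$ is positive, the enlargement multiplies the $Q_S^n$-probability by at most $2^{o(n)}$.

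Apply Lemma 2 with $X^n\sim P_X^n(\cdot\,|\mathcal D)$ and $\mathsf M=\phi^{(n)}(X^n)$. For $S\subseteq\mathcal I_j$, consider the event that $V_i^n\in\hat{\mathcal A}_i(\mathsf M)$ for all $i\in S$. It has probability $1-o(1)$ under the coupling, and at most $\omega^{-1}2^{o(n)}\beta_{S,n}$ under $P_{\mathsf M}Q_S^n$. By (10), the left side of (12) is at least $n\theta_S-o(n)$. The left side of (11) equals $H(\mathsf M)-\log P_X^n(\mathcal D)$, which is at most $nr+O(1)$.

Average the laws of $\mu_1,\dots,\mu_n$. This gives a probability measure on the simplex whose mean tends to $P_X$. Pass to a subsequence on which this measure converges weakly and $\Delta/n\to d\ge0$. By continuity and the support lemma, some $U$ satisfies

$$
I(U;X)-d\le r,\qquad \theta_S\le J_S(U)-d\quad\text{for all }S\subseteq\mathcal I_j .
$$

Since $\theta_S\ge0$, (P1) gives $d\le I(U;X)$. Erase $U$ with probability $d/I(U;X)$, or not at all if $d=0$. By (P3) and (P1), this lowers $I(U;X)$ by exactly $d$ and each $J_S(U)$ by at most $d$. Hence $r_j\le r$, a contradiction. ∎

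To finish the converse, pass to a subsequence on which, for each $j$, the probability under $\mathcal H=0$ that *exactly* the centers in $\mathcal I_j$ accept converges to some $\sigma_j$. These events are disjoint. The type-I constraints give the last two conditions in (2), and therefore $\sigma_0\ge1-\epsilon_1-\epsilon_2>0$.

Lemma 3 and (1) give $R\ge\sum_j\sigma_jr_j$. In particular, $r_1,r_2\le r_0<\infty$. The minimizers in (3) are the required auxiliaries, and the stated region is closed by (P2).

Under the maximum-rate constraint, Lemma 3 and $\sigma_0>0$ give $R\ge r_0$. ∎

## Appendix D: Proof of Corollary 1

By Theorem 2, we must minimize $\sum_j\sigma_jr_j$ subject to the last two conditions in (2). For a given $\sigma_0$, the best choice is $\sigma_i=\max\{1-\epsilon_i-\sigma_0,0\}$. It is feasible exactly when $1-\epsilon_1-\epsilon_2\le\sigma_0\le1$.

For $\sigma_0\ge1-\max\{\epsilon_1,\epsilon_2\}$, the cost is nondecreasing in $\sigma_0$, because $r_0\ge\max\{r_1,r_2\}$. Below that point, the cost equals

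$$
(1-\epsilon_1)r_1+(1-\epsilon_2)r_2+\sigma_0(r_0-r_1-r_2).
$$

This affine function is minimized at the endpoint $\sigma_0^*$. ∎

## Appendix E: Proof of Theorem 3

Fix $S$ and restrict all vectors and matrices to it. The objective in (4) diverges at the boundary of a bounded feasible set, so a minimizer $\Lambda$ exists. Stationarity in the off-diagonal entries shows that

$$
\Lambda^{-1}-\Sigma^{-1}\ \text{ is diagonal.} \tag{14}
$$

### A. Achievability

Let $2^{-2R}<s<1$. A standard Gaussian quantizer of rate $R$ produces $\hat X^n$ such that the empirical means of $\hat X^2$ and $\hat XX$ both tend to $1-s$ in probability. Center $i$ accepts if the empirical means of $\hat X^2$, $\hat XY_i$ and $Y_i^2$ are within $\tau$ of $1-s$, $(1-s)g_i$ and $\Sigma_{ii}$. This code does not depend on $S$, and its type-I errors vanish.

Let $l(\hat x,\mathbf y)$ be the log-likelihood ratio of $\mathcal N(g\hat x,\Lambda)$ to $\mathcal N(0,\Sigma)$ at $\mathbf y$. By (14), it is an affine function of $\hat x^2$, $\hat xy_i$ and $y_i^2$ for $i\in S$.

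The target values above are the means of these statistics when $\hat X\sim\mathcal N(0,1-s)$ and, given $\hat X$, $\mathbf Y\sim\mathcal N(g\hat X,\Lambda)$. Under that law, $\mathbb E[l]=G_S(s)$. So if all centers in $S$ accept, then

$$
\sum_tl(\hat X_t,\mathbf Y_t)\ge n\big(G_S(s)-O(\tau)\big).
$$

A change of measure gives $\beta_{S,n}\le2^{-n(G_S(s)-O(\tau))}$. Now let $\tau\downarrow0$ and $s\downarrow2^{-2R}$. The function $G_S$ is a partial minimum of a convex function, hence convex and continuous on $(0,1)$.

### B. Converse

Let $s=2^{-2R}$. We first show that

$$
\tilde N:=\Lambda-sgg^{\mathsf T}\succ0. \tag{15}
$$

This is clear if $g=0$, so assume $g\ne0$. The matrix $\Lambda_0=N+sgg^{\mathsf T}$ has the same diagonal as $\Lambda$. Hence, by (14),

$$
\operatorname{tr}\big[(\Lambda^{-1}-\Sigma^{-1})(\Lambda-\Lambda_0)\big]=0 .
$$

Put $\Gamma=\Sigma^{-1/2}\Lambda\Sigma^{-1/2}$, and let $v$ be the unit vector along $\Sigma^{-1/2}g$. Then $\Sigma^{-1/2}\Lambda_0\Sigma^{-1/2}=I-\kappa vv^{\mathsf T}$ for some $\kappa\in(0,1)$. With $z=v^{\mathsf T}\Gamma^{-1}v$, the trace identity becomes

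$$
\kappa(z-1)=\operatorname{tr}(\Gamma+\Gamma^{-1}-2I)\ \ge\ v^{\mathsf T}(\Gamma+\Gamma^{-1}-2I)v\ \ge\ \frac{(z-1)^2}{z}.
$$

Here we used $\Gamma+\Gamma^{-1}\succeq2I$ and $v^{\mathsf T}\Gamma v\ge1/z$. It follows that $z\le1/(1-\kappa)$, which says that $g^{\mathsf T}\Lambda^{-1}g\le g^{\mathsf T}\Lambda_0^{-1}g$. The right side is below $1/s$, because $\Lambda_0-sgg^{\mathsf T}=N\succ0$. This proves (15).

Let $\mathbf V_t=gX_t+\tilde{\mathbf Z}_t$, with fresh i.i.d. noise $\tilde{\mathbf Z}_t\sim\mathcal N(0,\tilde N)$. The matrices $\tilde N$ and $N$ have the same diagonal, so each $(\mathsf M,V_i^n)$ has the null law. All centers in $S$ therefore accept $\mathbf V^n$ with probability tending to one. By (10),

$$
n\theta_S-o(n)\le-h(\mathbf V^n|\mathsf M)+\frac n2\Big(\log\det(2\pi\Sigma)+\log e\cdot\operatorname{tr}\big[\Sigma^{-1}(\tilde N+gg^{\mathsf T})\big]\Big). \tag{16}
$$

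By (1), $H(\mathsf M)\le\mathbb E[\mathrm{len}(\mathsf M)]+H(\mathrm{len}(\mathsf M))\le nR+O(\log n)$. Hence $h(X^n|\mathsf M)\ge\frac n2\log(2\pi es)-o(n)$.

After whitening $\tilde N$ and rotating, one coordinate of $\mathbf V_t$ is $bX_t+Z'_t$, where $b^2=g^{\mathsf T}\tilde N^{-1}g$ and $Z'_t$ is standard Gaussian. The other coordinates are independent noise. The conditional entropy power inequality [11] states that

$$
2^{2h(bX^n+Z'^n|\mathsf M)/n}\ge b^2\,2^{2h(X^n|\mathsf M)/n}+2\pi e .
$$

Since $\det\Lambda=(1+sb^2)\det\tilde N$, we obtain $h(\mathbf V^n|\mathsf M)\ge\frac n2\log\det(2\pi e\Lambda)-o(n)$. Substituting this and $\tilde N+gg^{\mathsf T}=\Lambda+(1-s)gg^{\mathsf T}$ into (16) gives $\theta_S\le G_S(s)$. ∎

## Appendix F: Proof of Theorem 4

By construction, $Q_{12}=Q_{AB}$. Call position $t$ *starred* if $T_t=*$. Given $T^n$, the pairs $(A_t,B_t)$ at the starred positions are i.i.d. $P_{AB}$, and the other pairs are known.

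The function $\Theta$ is nondecreasing, and it is concave by time-sharing. We extend it continuously to $r=0$. For every test channel $P_{U|A}$, Han's bound [7] states that

$$
\min_{\tilde P:\ \tilde P_{UA}=P_{UA},\ \tilde P_{UB}=P_{UB}}D(\tilde P_{UAB}\|P_UQ_{AB})\le I(U;A)+\Theta(I(U;A)), \tag{17}
$$

where $P_{UAB}=P_{U|A}P_{AB}$. Its usual form has the reference measure $P_{U|A}Q_{AB}$, which subtracts $I(U;A)$ from both sides.

### A. Achievability

If $T^n$ is atypical, the sensor tells all centers to raise the alarm. Otherwise it describes $T^n$ with $n(H(T)+o(1))$ bits. Center 3 accepts if $Y_3^n$ equals the described sequence, which gives $\theta_3=H(T)$.

There are $k=n(\delta+o(1))$ starred positions. Fix $0<r'<r$ and $\gamma>0$. Take a length-$k$ code for $P_{AB}$ against $Q_{AB}$ with at most $2^{kr'}$ encoder cells, vanishing type-I error, and type-II error at most $2^{-k(\Theta(r')-\gamma)}$.

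Call $a^k$ *light* if $P_A^k(a^k)\le2^{-kr'}$. Since $r'<H(P_A)$, the starred part of $A^n$ is light with probability tending to one. If it is not light, the sensor orders an alarm.

Greedily split the light sequences of each cell into pieces of $P_A^k$-probability at most $2\cdot2^{-kr'}$, with at most one piece per cell below $2^{-kr'}$. There are at most $2^{kr'+1}$ pieces. The sensor names the piece $\mathcal C$ that contains its starred symbols. The total length is below $nR$ for large $n$.

Let $\mathcal B_{\mathcal C}$ be the acceptance set of the cell containing $\mathcal C$. Centers 1 and 2 accept if their unstarred symbols agree with $T^n$ and their starred symbols lie in $\mathcal C$ and $\mathcal B_{\mathcal C}$, respectively. The type-I errors vanish. Given a typical $T^n$, both centers accept under $\mathcal H=1$ with probability

$$
2^{-n(c+o(1))}\sum_{\mathcal C}P_A^k(\mathcal C)\,Q_{AB}^k(\mathcal C\times\mathcal B_{\mathcal C})
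\ \le\ 2^{-n(c+o(1))}\,2^{1-k(r'+\Theta(r')-\gamma)} .
$$

Letting $\gamma\downarrow0$ and $r'\uparrow r$ gives the claimed value.

### B. Converse

Fix $\gamma>0$ and codes achieving the exponents $H(T)-\gamma$ and $\theta_{12}-\gamma$. Applying (10) to center 3 gives $I(\mathsf M;T^n)\ge n(H(T)-\gamma)-o(n)$. Hence

$$
H(\mathsf M|T^n)\le n(\delta r+\gamma)+o(n). \tag{18}
$$

Condition on a value of $T^n$ with $k$ starred positions, and let $\mathsf h$ be the conditional entropy of $\mathsf M$. If $k\ge1$, apply (17) to the block source $(P_{AB}^k,Q_{AB}^k)$ with $U=\mathsf M$. This gives a coupling of the starred symbols with divergence at most $\mathsf h+k\Theta(\mathsf h/k)$. If $k=0$, then $\mathsf h=0$ and this term is zero.

Define $\mathbf V_{12}^n$ by that coupling at the starred positions and by $T_t$ elsewhere. Then $(\mathsf M,V_i^n)$ has the null law for $i=1,2$, so both centers accept it with probability tending to one. Therefore

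$$
\begin{aligned}
n(\theta_{12}-\gamma)-o(n)&\le D(P_{\mathsf MT^n\mathbf V_{12}^n}\|P_{\mathsf MT^n}Q_{AB}^n)\\
&\le nc+\mathbb E\big[\mathsf h+k\,\Theta(\mathsf h/k)\big]\\
&\le nc+H(\mathsf M|T^n)+n\delta\,\Theta\!\left(\frac{H(\mathsf M|T^n)}{n\delta}\right).
\end{aligned}
$$

The first step is (10), and the last is Jensen's inequality with $\mathbb E[k]=n\delta$. Using (18), and letting $n\to\infty$ and then $\gamma\downarrow0$, gives $\theta_{12}\le c+\delta(r+\Theta(r))$.

### C. A Single Auxiliary Does Not Suffice

Under $P_{AB}$, let $A=B$ be a uniform bit. Under $Q_{AB}$, let $A$ and $B$ be uniform bits that differ with probability $q\in(0,\frac12)$. Put $r=\log\frac1{1-q}<1$.

Comparing $\lfloor nr\rfloor$ random hash bits of $A^n$ and $B^n$ gives no type-I error and an average type-II error of at most $(1-q)^n+2^{-\lfloor nr\rfloor}$. This is the simplest case of the binning scheme in [14]. So $\Theta(r)\ge r$, and the largest $\theta_{12}$ is at least $c+2\delta r$.

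Now let $I(U;X)\le R$ and $I(U;Y_3)=H(T)$. Then $U$ determines $T$, and $I(U;A|T=*)\le r<1$. Using the diagonal coupling whenever $T=*$ gives

$$
J_{12}(U)\le c+\delta\big(I(U;A|T=*)+r\big)\le c+2\delta r .
$$

The first inequality is strict. Indeed, $I(U;A|T=*)<1$ means that some posterior of $A$ is nondegenerate. For that posterior, moving a little mass symmetrically off the diagonal keeps the marginals and lowers the divergence, because $p\log p$ has slope $-\infty$ at zero. ∎
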